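\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\operatorname{def}}

\begin{document}
\title{A first-order phase transition for nonlinear Hawkes processes with long-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Hawkes process on $\Z$ with interaction strength proportional to $|i-j|^{-1-\alpha}$, exponential memory, and a positive, nondecreasing, Lipschitz response function that saturates exponentially fast. For every $0<\alpha<1$ and every sufficiently large maximal firing rate, we prove that there is exactly one value of the baseline input at which the stationary law is not unique. At this value a nearly silent regime and a nearly saturated regime coexist, and the law of large numbers depends on the initial history. This is a counterpart of Dyson's phase transition for a system that is not reversible and has no symmetry between its phases. The proof is a multiscale analysis of the front separating the two regimes. It rests on an inequality, obtained by a change of time, that bounds the mobility of the front below by its fluctuations.
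\end{abstract}

\section{Introduction}

Hawkes processes \cite{Ha} describe events that make later events more likely. In a network of neurons, for example, each particle $i$ carries a counting process $Z^i$ with intensity
\[
\lambda^i_t=h\Big(\sum_j\int_{-\infty}^{t^-}\varphi_{ji}(t-s)\,dZ^j_s\Big),
\]
where $h$ is the \emph{response function} and the $\varphi_{ji}$ are the \emph{interaction functions}. A basic question about such a network is whether it forgets its past.

Under contraction conditions it does: see \cite{BM} for finite networks and \cite{HL} for infinite ones. For linear $h$, laws of large numbers on lattices were proved in \cite{DFH}. Belmabrouk \cite{Be} extended them to interactions on $\Z$ decaying like $|i-j|^{-1-\alpha}$, in order to see how the range affects the long-time behavior. When all particles have the same baseline, the limits in \cite{Be} do not depend on $\alpha$. In equilibrium statistical mechanics, by contrast, the range is decisive. The Ising chain with these couplings has two phases at low temperature for $\alpha<1$ \cite{Dy} and for $\alpha=1$ \cite{FS}, and only one for $\alpha>1$ \cite{Ru}.

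Several related results are known for dynamical models. The spiking networks of \cite{FGGL} have a phase transition, but one of the regimes is an absorbing silent state. Spatial Hawkes processes converge to neural field equations as the population density diverges \cite{CDLO}, and these equations can be bistable. In that limit, Lu\c con and Poquet \cite{LP} prove long-term stability of a standing front, which is the closest work on Hawkes processes that we know. Non-uniqueness for some one-dimensional reversible stochastic equations is obtained in \cite{BDV} by comparison with long-range Ising measures. These results do not tell whether one fixed network, with positive firing rates, can retain two levels of activity forever.

In this paper we keep the network of \cite{Be} and let the response saturate. We take
\begin{itemize}
\item the response function $h(x)=Nf(\mu+x)$, where $f$ is a positive Lipschitz sigmoid with exponential tails, $N$ is the maximal rate and $\mu$ is the baseline input;
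\item the interaction function $\varphi_{ji}(t)\propto e^{-t}|i-j|^{-1-\alpha}$, with $0<\alpha<1$.
\end{itemize}
For fixed large $N$, we show that the stationary law is unique for all $\mu$ except one value $\mu_c$, at which a nearly silent and a nearly saturated regime coexist.

The reason is a droplet picture familiar in physics (see for instance \cite{LaP}). The ends of a droplet of length $L$ feel an imbalance of input of order $L^{-\alpha}$. The droplet should therefore close in a time $L^{1+\alpha}$, which beats the diffusive time $L^2$ when $\alpha<1$. This presupposes that an isolated front has speed exactly zero. No symmetry tells us for which $\mu$ that happens, and there is no formula for the stationary laws. We therefore construct the phases, the front and $\mu_c$ together, one scale at a time.

The hierarchy of sparse defects that we use comes from the work of G\'acs \cite{Ga} and of Bramson and Gray \cite{BG}. Two further arguments drive the induction. First, slowing the decay of the memory is a change of time that raises every firing rate. This bounds the response of the front to a very weak input below by its fluctuations, in the spirit of the Einstein relation \cite{LR}. Second, a front cannot stay wide: whatever its interior contains, the long-range input from that interior draws at least one of its two edges inwards.

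Section~\ref{s:main} defines the model and states the results. Sections~\ref{s:co} and~\ref{s:un} prove coexistence and uniqueness. Appendix~\ref{a:base} treats the first scale, and Appendix~\ref{a:tech} contains technical lemmas.

\section{Main results}\label{s:main}

Let $a_0=0$ and $a_j=c(\alpha)|j|^{-1-\alpha}$ for $j\ne0$, normalized by $\sum_ja_j=1$. We consider the intensities
\begin{equation}\label{model}
\lambda^i_t=Nf\Big(\mu+\sum_{j\in\Z}a_{i-j}\int_{-\infty}^{t^-}e^{-(t-s)}dZ^j_s\Big),\qquad i\in\Z.
\end{equation}

\begin{assm}\label{hyp}
\leavevmode
\begin{itemize}
\item The exponent satisfies $0<\alpha<1$.
\item The function $f:\R\to(0,1]$ is nondecreasing and Lipschitz, and there are $c,C>0$ such that $f(-x)+1-f(x)\le Ce^{-cx}$ for $x\ge0$.
\end{itemize}
\end{assm}
The logistic function $f(x)=1/(1+e^{-x})$ is an example.

Let $\Pi\subset\Z\times\R$ be a Poisson process of rate $N$ per site. Its points $e$ carry independent marks $z(e)$ with distribution function $f$. We call the marked process the \emph{noise} and write $(\F_t)$ for its filtration. For $\sigma\subset\Pi$ and $e=(i,t)$, put
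\[
y_j[\sigma](t)=\sum_{(j,s)\in\sigma,\ s<t}e^{-(t-s)},\qquad u[\sigma](e)=\sum_ja_{i-j}\,y_j[\sigma](t).
\]
We say that $\sigma$ \emph{solves with field $\xi$} in a region if every $e\in\Pi$ in that region satisfies
\begin{equation}\label{solve}
e\in\sigma\iff z(e)\le v_\sigma(e),\qquad\text{where } v_\sigma=\xi+u[\sigma].
\end{equation}
The model \eqref{model} is the case $\xi=\mu$.

On $\Z\times\R$ there are a smallest solution $Z^-$ and a largest solution $Z^+$. They are stationary, with mean firing rates $\rho^-(\mu)\le\rho^+(\mu)$ that are nondecreasing in $\mu$. The stationary law is unique if and only if these rates agree. Moreover, for the process started at time $0$,
\begin{equation}\label{lln}
\E\Big|\frac{Z^i_t}{t}-\rho^\pm(\mu)\Big|\underset{t\to\infty}\longrightarrow0,
\end{equation}
with the sign $-$ for the empty past and the sign $+$ for the saturated past $\Pi$. These standard facts are proved in Lemma~\ref{l:std}.

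\subsection{Coexistence regime}

\begin{theorem}\label{t:co}
Under Assumption~\ref{hyp}, there is $N_0=N_0(\alpha,f)$ such that for every $N\ge N_0$ there exists $\mu_c$ with $|\mu_c+N/2|\le2N^{3/5}$ and
\[
\rho^-(\mu_c)\le e^{-N^{2/3}},\qquad \rho^+(\mu_c)\ge N-e^{-N^{2/3}}.
\]
\end{theorem}

\subsection{Uniqueness regime}

\begin{theorem}\label{t:un}
Under Assumption~\ref{hyp}, let $N\ge N_0$ and $\mu\ne\mu_c$. Then $Z^-=Z^+$ almost surely. In particular, \eqref{model} has a unique stationary law, and the two limits in \eqref{lln} agree.
\end{theorem}

By monotonicity, the stationary rate is at most $e^{-N^{2/3}}$ for all $\mu<\mu_c$ and at least $N-e^{-N^{2/3}}$ for all $\mu>\mu_c$. The transition is thus of first order.

\begin{remark}
We prove nothing for $\alpha\ge1$. The Ising analogy suggests that coexistence disappears when $\alpha>1$.
\end{remark}

\section{Proof of coexistence: Theorem~\ref{t:co}}\label{s:co}

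Constants $c,C$ depend only on $\alpha$ and $f$. We take $N$ large, independently of the level $n$ below. Random sets are adapted and fields are predictable. Where needed, lengths are rounded to integers and durations to multiples of the time $T_0$ defined next.

\subsection{Scales and induction hypothesis}

Set
\[
\eta=\frac{\alpha(1-\alpha)}{100},\quad K=\Big\lceil\frac{100}{\eta^2}\Big\rceil,\quad\kappa=\Big\lceil\frac{10^4K}{\alpha}\Big\rceil,\quad T_0=\lceil\log^5N\rceil,
\]
and $W_0=T_0\lceil e^{N^{2/3}}\rceil$, $W_{n+1}=W_n^K$. At level $n$ we write $W=W_n$ and
\[
R=W^\eta,\quad\eps=R^{-\alpha/2},\quad\tau=W^{50},\quad\bar L=W^{10/\eta},\quad H=W^{51K},\quad\ell=H^{1/\eta}.
\]
On scales and on objects of the induction, a prime refers to level $n+1$. Thus
\[
\min(\bar L^\alpha,\bar L^{1-\alpha})\ge W^{1000},\qquad R'\ge\bar L^{10},\qquad W'\tau'=H,\qquad\ell^\alpha\ge H^{100}.
\]
Every fixed power of $N$ or of $e^{T_0}$ is smaller than every fixed positive power of $W$. An event is \emph{negligible} if its probability is $O(H^{-20})$. A \emph{cell} is a set $\{i\}\times[k,k+1]$. For $e=(i,t)$, put
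\[
B(e;R)=[i-R,i+R]\times[t-R,t],\qquad u^R[\sigma](e)=u[\sigma\cap B(e;R)](e).
\]

The noise is \emph{regular} at $(i,t)$ if the following three conditions hold:
\begin{itemize}
\item $y_i[\Pi](t)\le R$;
\item $N|J|/2\le\sum_{j\in J}y_j[\Pi](t)\le2N|J|$ for all intervals $J\ni i$ with $|J|\ge R$;
\item no sequence of $R^3/2$ points of $\Pi$, with decreasing times in $[t-1,t]$, starts within distance $R$ of $i$ and has spatial steps at most $R$.
\end{itemize}
Regularity fails somewhere in a given cell with probability at most $e^{-\sqrt R}$. This follows from exponential Chebyshev bounds and, for sequences of length $m$, from the first moment bound $(CNR)^m/m!$. When we assume regularity, we mean at all points involved. These lie in a square of side $20\ell$ unless stated otherwise. Regularity gives
\begin{equation}\label{tail}
\sum_{|j-i|>r}a_{i-j}y_j[\Pi]\le CNr^{-\alpha}\ \ (r\ge R),\qquad (u-u^R)[\Pi]\le\eps,\qquad(u-u^{R'})[\Pi]\le\eps'.
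\end{equation}

We shall construct at each level an interval $I=[\mu^-,\mu^+]$ and subsets $Y^+,Y^-,\mathcal D$ of $\Pi$. These sets are functions of the noise that commute with translations and spatial reflection. The sets $Y^\pm$ approximate the two phases, and the points of $\mathcal D$ are called \emph{defects}. There are five requirements.

\begin{itemize}
\item[(H1)] Whether $e\in Y^\pm$ is determined by the noise in $B(e;W)$, and whether $e\in\mathcal D$ by the noise in $B(e;2W)$. A cell contains a defect with probability at most $\ell^{-3}$. For $e\in\Pi\setminus\mathcal D$,
\begin{equation}\label{barrier}
\begin{aligned}
e\in Y^+&\ \Longrightarrow\ z(e)\le\mu^--2\eps+u^R[Y^+](e),\\
e\notin Y^-&\ \Longrightarrow\ z(e)>\mu^++2\eps+u^R[Y^-](e).
\end{aligned}
\end{equation}
\item[(H2)] Put $\mathcal S=(\Pi\setminus Y^+)\cup Y^-$. Then $\mathcal S\setminus\mathcal D\subset\mathcal E_1\cup\dots\cup\mathcal E_n$, where $\mathcal E_k$ is adapted and has at most $R_k$ points in every square of side $W_k$.
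\end{itemize}

A set $\sigma$ is \emph{high} on $J$ at time $t$ if $Y^+\subset\sigma$ on $J\times[t-R,t]$. It is \emph{low} if $\sigma\subset Y^-$ there. Suppose that the noise is regular, that $J$ is an interval with $|J|\ge W$, and that $J\times[t-R,t]$ has no defect. Then
\begin{equation}\label{dens}
\sum_{j\in J}y_j[\Pi\setminus\sigma](t)\le\frac{|J|}{W_0}\ \text{ if $\sigma$ is high},\qquad\sum_{j\in J}y_j[\sigma](t)\le\frac{|J|}{W_0}\ \text{ if $\sigma$ is low}.
\end{equation}
Indeed, by (H2) the points after time $t-R$ contribute at most $C|J|\sum_{k\ge1}R_k/W_k$, and the earlier ones at most $|J|Re^{-R}$.

With $\phi(v)=\min(1,(v-1)_+)$, define the \emph{position} of $\sigma$ by
\[
X_t(\sigma)=-H^2+\sum_{-H^2<x\le H^2}\phi\Big(\frac1W\sum_{x-W<j\le x}y_j[\sigma](t)\Big).
\]
It is a nondecreasing Lipschitz function of $y$, bounded by $H^2$. Under regularity and in the absence of defects, \eqref{dens} gives, for $|x|\le H^2$,
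\begin{equation}\label{pos}
\text{high on }[-2H^2,x]\Rightarrow X_t\ge x,\qquad\text{low on }[x,2H^2]\Rightarrow X_t\le x+W.
\end{equation}

A \emph{step process} has no point outside $[-\ell,\ell]\times[-4W,\infty)$. During $[-4W,0]$ it consists of all points of $\Pi$ with $-\ell\le i\le0$. At positive times it solves in $[-\ell,\ell]$ with a field taking values in
\[
\hat I=[\mu^--W^{-10},\mu^++W^{-10}].
\]
A step process \emph{centered at $(x,t)$} is the translated construction, and its position is measured in the translated coordinates. For the constant field $\mu$, write $g_\mu(t)=\E X_t$.

The time intervals $(kT_0,(k+1)T_0]$ are called \emph{slots}. For a martingale $(M_k)_{k\le m}$ in the filtration $(\F_{kT_0})$, put
\[
A_k=\E\big[|M_{k+1}-M_k|\,\big|\,\F_{kT_0}\big],\qquad\df(M)=\frac1m\sum_{k<m}\E(1-W_0A_k)_+.
\]
A small value of $\df(M)$ means that $M$ fluctuates in most slots. By orthogonality of increments,
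\begin{equation}\label{lip}
|\df(M)-\df(\tilde M)|\le W_0\,m^{-1/2}\,\big\|(M-\tilde M)_m-(M-\tilde M)_0\big\|_2.
\end{equation}

\begin{itemize}
\item[(H3)] Each step process has the following properties with probability at least $1-H^{-30}$. First, $|X_0|\le W$. Second, at every $t\in[0,4H]$ it is high on $[-\ell/2,X_t-3W]$ and low on $[X_t+3W,\ell/2]$. Third, $|X_{t_2}-X_{t_1}|\le5W(1+|t_2-t_1|)$ on $[0,4H]$.
\item[(H4)] $g_{\mu^-}(\tau)\le-W^4$ and $g_{\mu^+}(\tau)\ge W^4$.
\item[(H5)] For each constant field $\mu\in I$, the martingale $\E[X_\tau\mid\F_{kT_0}]$, $0\le kT_0\le\tau$, satisfies $\df\le\zeta_n:=1/W_0+2\sum_{j<n}1/W_j$.
\end{itemize}

Appendix~\ref{a:base} proves (H1)--(H5) at level $0$. We now assume them at level $n$ and prove them at level $n+1$.

Each statement about high sets has a \emph{mirror form}, with the same proof. It exchanges high and low, accepted and rejected points, and left and right, and it reverses inequalities between fields. Both forms can also be reflected in space.

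\subsection{Comparison with a step process}

\begin{lemma}\label{l:speed}
Suppose that the noise is regular, that $J\times(t,t+T]$ has no defect, and that $\sigma$ solves there with a field at least $\mu^--\eps$. If $\sigma$ is high on the interval $J$ at time $t$, then at time $t+T$ it is high on $J$ shortened by $R^4\lceil T\rceil$ at each end.
\end{lemma}

\begin{proof}
By \eqref{barrier}, each point $e$ of $Y^+\setminus\sigma$ in the region has an earlier point of $Y^+\setminus\sigma$ in $B(e;R)$. The resulting chain must leave $J$. By regularity it travels at most $R^4$ per unit time. The mirror form also uses \eqref{tail}.
\end{proof}

The proof needs \eqref{solve} only at points of $Y^+$ that are not already known to belong to $\sigma$.

\begin{lemma}\label{l:comp}
Let $2W\le T\le3H$, $s=W^4T\le r\le\ell/(8\kappa)$ and $\delta\ge0$. Let $\beta$ be a step process centered at $(-W^3,0)$, and let $\sigma$ be adapted. There is an exceptional event, of probability at most $s^3\delta+CH^{-30}$ given $\F_{-4W}$, outside which $\beta$ satisfies \textup{(H3)} and the following holds. Suppose that
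\begin{itemize}
\item[(a)] the noise is regular and $[-2\kappa r,2\kappa r]\times(0,T]$ has no defect;
\item[(b)] $\sigma$ solves there with a field at least $\mu^--\eps$, and is high on $[-2\kappa r,-W^3/2]$ at time $0$;
\item[(c)] on $[-\kappa r,\kappa r]\times(0,T]$,
\[
(v_\beta-v_\sigma)(i,t)\le\delta+Re^{-t}+\sum_{|j-i|\le r}a_{i-j}\,y_j[\beta\setminus\sigma](t).
\]
\end{itemize}
Then $\sigma$ is high on $[-\kappa r,X_T(\beta)-2W^3]$ at time $T$.
\end{lemma}

\begin{proof}
The event in (H3) depends only on the field and on the noise after $-4W$. Since (H3) covers all predictable fields, its bound also holds given $\F_{-4W}$.

On this event, at time $t$, the set $\beta$ is low from $-W^3+9W(1+t)$ to $\kappa r$. By Lemma~\ref{l:speed}, $\sigma$ is high from $-\kappa r$ to $-W^3/2-W(1+t)$. So in the region of (c), every point of $D=\beta\setminus\sigma$ outside $[-s,s]\times(W,T]$ lies in $\mathcal S\setminus\mathcal D$.

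There $D$ consists of the points with $v_\sigma<z\le v_\beta$, which have intensity at most $N\operatorname{Lip}(f)(v_\beta-v_\sigma)_+$. Lemma~\ref{l:disc} bounds the probability that $D$ meets $[-s,s]\times(W,T]$ by $s^3\delta+H^{-30}$. If it does not, then $\sigma\supset\beta$ in this rectangle, and the conclusion follows from (H3).
\end{proof}

For the choice $r=\ell/(8\kappa)$, by \eqref{tail}, condition (c) holds with $\delta=\delta_0+H^{-99}$ whenever the fields satisfy
\begin{equation}\label{easy}
\xi_\beta-\xi_\sigma-u[\sigma\setminus\beta]\le\delta_0+Re^{-t}.
\end{equation}
This has a two-sided consequence. Let $\mu\in\hat I$, and let $\beta^\pm$ be step processes with field $\mu$ centered at $(\pm W^3,0)$. Suppose that at time $0$ the set $\sigma$ is high on $[-\ell/4,-W^3/2]$ and low on $[W^3/2,\ell/4]$. Suppose that it then solves in $[-\ell/4,\ell/4]$ with a field in $\hat I$ that is within $\delta_0+Re^{-t}$ of $\mu$. Lemma~\ref{l:comp}, its mirror form and \eqref{pos} give
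\begin{equation}\label{sand}
X_T(\beta^-)-3W^3\le X_T(\sigma)\le X_T(\beta^+)+3W^3,
\end{equation}
outside probability $2(W^4T)^3\delta_0+CH^{-30}$. The variables $X_T(\beta^\pm)$ have the same law and are independent of $\F_{-4W}$.

\begin{lemma}\label{l:value}
(i) Let $\mu\in\hat I$. Consider a step process whose field at each time $t_1>t$ is within $Re^{-(t_1-t)}$ of $\mu$. If $T\ge0$ is $\F_t$-measurable and $t+T\le3H$, then outside probability $O(H^{-27})$,
\[
\E[X_{t+T}\mid\F_t]=X_t+g_\mu(T)+O(W^3).
\]
(ii) There is $\mu_*\in I$ such that $|g_{\mu_*}|\le CW^3$ on $[0,2H]$.
\end{lemma}

\begin{proof}
(i) For $T\le6W$ use (H3). Otherwise, (H3) allows us to apply \eqref{sand} around $(X_t,t+4W)$, and it gives $g_\mu(T-4W)=g_\mu(T)+O(W^2)$. By Markov's inequality, the exceptional events have conditional probability at most $H^{-3}$ outside probability $O(H^{-27})$. This suffices since $|X|\le H^2$.

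(ii) Taking expectations in (i),
\[
g_\mu(t_1+t_2)=g_\mu(t_1)+g_\mu(t_2)+O(W^3).
\]
With (H4), this gives $g_{\mu^-}(2H)<0<g_{\mu^+}(2H)$. The system is finite and $f$ is continuous, so $g_\mu(2H)$ is continuous in $\mu$. Let $\mu_*$ be a zero and write $g=g_{\mu_*}$. We have $|g(t)|\le|g(2t)|/2+CW^3$ for $t\le H$, and $|g(t)|\le|g(2H-t)|+CW^3$ for $t\ge H$. Taking the supremum proves (ii).
\end{proof}

\subsection{Response of the front}

Call a time interval of length $4W+\tau$, made of slots, a \emph{block}. Consider a step process whose field is within $W^{-399}$ of $\mu_*$. On a block starting at $t\le H$, apply \eqref{sand} around $(X_t,t+4W)$ with $\mu=\mu_*$, and put $F=X_\tau(\beta^-)$. The exceptional probability is at most $W^{-200}$, and all displacements are $O(W\tau)$ outside a negligible event. Since $X_\tau(\beta^+)-F$ has mean zero,
\begin{equation}\label{block}
\E|X_{t+4W+\tau}-X_t-F|\le CW^3,\qquad|\E F|\le CW^3.
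\end{equation}

\begin{lemma}\label{l:fluct}
For such a step process, let $W^{52}\le T=mT_0\le H$. Let $(M_k)_{k\le m}$ be a martingale whose increments are $O(W^3)$ in $L^4$. Suppose that on each block the increment of $M-X$ is within $O(W^3)$ of a constant in $L^1$. Then $\df(M)\le\zeta_n+1/W$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the increment of $M$ on a block, minus $F-\E F$. It is centered, so \eqref{block} gives $\|\Theta\|_1\le CW^3$. By Lemma~\ref{l:value} and (H3), the Doob martingale of $F$ also has increments $O(W^3)$ in $L^4$. Burkholder's inequality gives $\|\Theta\|_4\le CW^3\sqrt\tau$. Hence
\[
\|\Theta\|_2\le\|\Theta\|_1^{1/3}\|\Theta\|_4^{2/3}\le CW^3\tau^{1/3}.
\]
By \eqref{lip} and (H5), the restriction of $M$ to the last $\tau/T_0$ slots of the block has $\df\le\zeta_n+W^{-3}$. Cut $[0,T]$ into blocks. The slots not covered form a fraction $O(W/\tau+\tau/T)=O(W^{-2})$.
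\end{proof}

We now perturb the front. Fix
\begin{equation}\label{param}
W^{52}\le T=mT_0\le H,\qquad H^{-1}\le b\le W^{-400},\qquad L\ge\max(\bar L,W^4T).
\end{equation}
Let $S$ be a random set of slots in $[0,T]$, where the membership of each slot is decided at its start. The \emph{pushed process} $\beta$ starts like a step process and uses
\[
v_\beta(i,t)=\mu_*+\sum_ja_{i-j}\tilde y_j(t).
\]
Here $\tilde y(0)=y[\beta](0)$, and $\tilde y_j$ jumps by one at each point of $\beta$ at site $j$. It decays at rate $1-b$ if $|j|\le L$ and the current slot is in $S$, and at rate $1$ otherwise.

Outside an event of probability $H^{-30}$ that depends only on the noise after $-4W$, all $y_j[\beta]$ stay below $R$ until time $4H$. Solving the linear equation for $\tilde y-y[\beta]$ then gives
\begin{equation}\label{field}
0\le\xi_\beta(i,t)-\mu_*\le CbR\,(1+|i|/L)^{-1-\alpha}e^{-(t-t_S)},
\end{equation}
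where $t_S\le t$ is the last time covered by $S$, or $-\infty$ if there is none. So $\beta$ coincides with a step process outside that event, and the preceding lemmas apply to it.

\begin{proposition}\label{p:drift}
There is an $\F_T$-measurable variable $\Delta\le X_T(\beta)$ such that
\[
\E\Delta\ge\frac b{6W_0}\Big(\E|S|-\frac m4\Big)-CW^3,\qquad\E\Delta^2\le W^7T(1+bT).
\]
The same bounds hold with all expectations conditioned on $\F_{-4W}$. In the mirror form the decay rate is $1+b$, and $\Delta\le-X_T(\beta)$.
\end{proposition}

\begin{proof}
The conditional version follows by freezing the past in the rule that defines $S$.

\emph{Step 1: change of time.} For the constant field $\mu_*$, the vector $(y_j)_{|j|\le\ell}$ is a Markov process with bounded jump rates
\[
h_j(y)=Nf\Big(\mu_*+\sum_ia_{j-i}y_i\Big).
\]
Let $G(\theta,y)$ be its expected position after time $2H-\theta$, starting from $y$. This is nondecreasing in $y$, so
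\[
q(\theta,y)=\sum_jh_j(y)\big(G(\theta,y+\one_j)-G(\theta,y)\big)\ge0.
\]
By the backward equation, $G$ has derivative $-q$ along the flow $\dot\theta=1$, $\dot y=-y$.

Let the clock $\theta(t)$ start at $0$ and run at speed $1-b$ during $S$, and at speed $1$ otherwise. Put $G_k=G(\theta(kT_0),\tilde y(kT_0))$. Apply Lemma~\ref{l:value} with the perturbation stopped at $kT_0$. At the horizon, $\tilde y-y$ is exponentially small in $H$. We get, outside a negligible event,
\begin{equation}\label{GX}
G_k=X_{kT_0}(\beta)+O(W^3)\qquad(k\le m).
\end{equation}

For $k\in S$, let $\hat G_{k+1}\ge G_{k+1}$ be the value obtained if \emph{all} coordinates decay at rate $1-b$ during slot $k$. Along that evolution, $G$ decreases at rate $(1-b)q$ between jumps. Its jumps are nonnegative, with compensator $q\,dt$. Let $\bar q_k$ be the conditional expectation of $\int q\,dt$ over the slot. Then
\begin{equation}\label{fd}
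\E[\hat G_{k+1}-G_k\mid\F_{kT_0}]=b\,\bar q_k,\qquad\E\big[|\hat G_{k+1}-G_k|\,\big|\,\F_{kT_0}\big]\le3\bar q_k.
\end{equation}

\emph{Step 2: the coordinates beyond $L$.} Put $l_k=\E[\hat G_{k+1}-G_{k+1}\mid\F_{kT_0}]\ge0$ for $k\in S$, and $l_k=0$ otherwise. We claim that
\begin{equation}\label{loss}
\E l_k\le bW^{-2}.
\end{equation}
Let $t=kT_0$. Continue the two evolutions without perturbation after the slot, obtaining $\sigma\subset\hat\sigma$. With $D=\hat\sigma\setminus\sigma$, regularity gives
\[
(v_{\hat\sigma}-v_\sigma)(i,t_1)\le2u[D](i,t_1)+CbR\big(\one_{|i|>L/2}+L^{-\alpha}\big)e^{-(t_1-t-T_0)_+}.
\]
Outside a negligible event, both processes satisfy (H3), the noise is regular and there is no defect. Away from their positions, $D$ is then contained in $\mathcal S\setminus\mathcal D$. Put $x=X_{(t-W)_+}$. We apply Lemma~\ref{l:disc} twice, with $r=\ell/(8\kappa)$.

First take the origin $(x,t-W)$, duration $3W$, $s=W^4$ and
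\[
\delta_i=CbR(\one_{|i|>L/4}+L^{-\alpha})+H^{-99}.
\]
The event $E$ that $D$ meets $[x-W^4,x+W^4]\times(t,t+2W]$ has probability at most $bW^{-100}$.

Next take the origin $(x,t+W)$, duration $5H/2$, $s=2H^2$ and $\delta_i=H^{-99}$. Outside $E$ and a negligible event, $D$ has no point within $2H^2$ of $x$ between time $t+2W$ and the horizon. The two final positions then differ by at most $e^{-H/4}$.

On $E$, the conditional expectations of the final positions given $\F_{t+2W}$ differ by $O(W^3)$, by Lemma~\ref{l:value} and (H3). This proves \eqref{loss}. The same two results give $l_k\le CW^3$ outside a negligible event.

\emph{Step 3: summation.} Write the Doob decomposition $G_k=G_0+M_k+\sum_{j<k}\gamma_j$. We have $\gamma_k=0$ for $k\notin S$. For $k\in S$, \eqref{fd} gives $\gamma_k=b\bar q_k-l_k$ and $A_k\le6\bar q_k+2l_k$. Thus
\begin{equation}\label{gamma}
\gamma_k\ge\tfrac b6A_k\one_{k\in S}-2l_k.
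\end{equation}
On a block, $\E\sum\gamma_k=O(W^3)$ by \eqref{block} and \eqref{GX}. By \eqref{loss} and \eqref{gamma}, also $\E\sum|\gamma_k|=O(W^3)$. So Lemma~\ref{l:fluct} applies, and $\df(M)\le1/10$. Define
\[
\Delta=X_T(\beta)-\sum_{k<m}\Big(\gamma_k+2l_k-\tfrac b6\one_{k\in S}\min(A_k,W_0^{-1})\Big).
\]
By \eqref{gamma}, $\Delta\le X_T(\beta)$. By \eqref{GX}, up to an error $O(W^3)$ in $L^2$,
\[
\Delta=M_m+\frac b6\sum_{k\in S}\min(A_k,W_0^{-1})-2\sum_kl_k.
\]
The middle sum has mean at least $(\E|S|-m\df(M))/W_0$, which with \eqref{loss} gives the first bound. The second follows from $\E M_m^2\le CW^6m$ and $\E(\sum l_k)^2\le CWbm^2$.
\end{proof}

\subsection{Erosion of droplets}\label{ss:er}

Let $\bar L\le L\le W\bar L$, and put
\[
b=L^{-\alpha}/W,\qquad T=W^8/b,\qquad r=L/\kappa.
\]
Given an adapted set $\sigma$ and a starting point $(V_0,t_0)$, we follow the right end of a high interval in \emph{rounds} of duration $4W+T$. The round starting at $(V_k,t_k)$ applies Lemma~\ref{l:comp} around $(V_k,t_k+4W)$, with $\delta=0$, to the process pushed in all slots. Set
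\[
V_{k+1}-V_k=\begin{cases}-WT&\text{on the exceptional event},\\ \max(\Delta-2W^3,-WT)&\text{otherwise}.\end{cases}
\]
As long as (a)--(c) hold, Lemmas~\ref{l:speed} and~\ref{l:comp} show that the high interval reaches $V_k$ at time $t_k$, and reaches $V_k-WT$ throughout the next round. By Proposition~\ref{p:drift}, the increments satisfy the hypotheses of Lemma~\ref{l:walk} with $\Lambda=W^{26}L^\alpha$. Since $L^{1-\alpha}\ge W^{1000}$, we get, outside probability $e^{-W}$,
\begin{equation}\label{adv}
V_k-WT\ge V_0+k-L/W\qquad\text{for all }k.
\end{equation}

Put $Q=N^{2/\alpha}$.

\begin{lemma}\label{l:er}
Fix an adapted $\sigma$ and integers $x,t,L,V,U$, with $\bar L\le L\le W\bar L$ and $x-2L\le V\le U\le x+2L$. Put $J=[x-QL,x+QL]$. Outside probability $2e^{-W}$, the following holds for every $t^*\in[t,t+L^2]$. Suppose that
\begin{itemize}
\item the noise is regular and $J\times[t-R,t^*]$ has no defect;
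\item $\sigma$ is high on $J\setminus(V,U)$ at time $t$, and on $J\setminus(x-5L,x+5L)$ throughout $[t,t^*]$;
\item $\sigma$ solves in $[x-10L,x+10L]\times(t,t^*]$ with a field at least $\mu_*-4\eps'$.
\end{itemize}
Then at time $t^*$ the set $\sigma$ is high on $J\setminus(V-L/W,U+L/W)$. If $t^*=t+L^2$, it is high on all of $J$.
\end{lemma}

\begin{proof}
Run the rounds from $V$ until $V_k\ge x+5L$, and run the reflected rounds from $U$. Conditions (a) and (b) hold by induction and Lemma~\ref{l:speed}. For (c), write
\[
v_\beta-v_\sigma=\xi_\beta-\xi_\sigma-u[\sigma\setminus\beta]+u[\beta\setminus\sigma].
\]
On $[x+7L,x+8L]$, the set $\sigma$ is high and $\beta$ is low. By \eqref{dens}, $u[\sigma\setminus\beta]\ge cL^{-\alpha}$ within distance $L$ of $V_k$.

In $J$, the set $\sigma$ is high to the left of $V_k-s$, and $\beta$ is low to the right of $V_k+s$, where $s=W^4T$. By \eqref{tail}, \eqref{dens} and \eqref{field},
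\[
\xi_\beta-\xi_\sigma+\sum_{|j-i|>r}a_{i-j}y_j[\beta\setminus\sigma]\le C\Big(bR+\eps'+\frac{r^{-\alpha}}{W_0}+\frac{Rs}{r^{1+\alpha}}+\frac N{(QL)^\alpha}\Big)\le\frac CNL^{-\alpha}.
\]
So (c) holds with $\delta=0$, and \eqref{adv} gives the first conclusion. It also shows that $x+5L$ is reached within $8L$ rounds, which take less than $L^2$ time. After that $\sigma$ stays high on $J$, by the proof of Lemma~\ref{l:speed}.
\end{proof}

We can now define the next level. Put $I'=[\mu_*-W'^{-10},\mu_*+W'^{-10}]$. Let $\mathcal Z$ be the set of $(i,t)$ such that $B((i,t);\bar L^4)$ contains a defect.

The \emph{ancestors} of $e\in\mathcal Z\cap\Pi$ are the points reached from $e$ by successive steps from a point $e_1$ to a point of $B(e_1;R')\cap\mathcal Z\cap\Pi$. Call $e$ \emph{active} if $e$ and its ancestors form a set of diameter at most $W'/4$. Ancestors of active points are active. At all other points of $\Pi$, let $Y'^\pm$ agree with $Y^\pm$. At active points, define recursively
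\[
e\in Y'^\pm\iff z(e)\le\mu_*\mp3\eps'+u^{R'}[Y'^\pm](e).
\]
Let $\mathcal D'$ consist of the points $e$ at which \eqref{barrier} fails at level $n+1$, or for which $B(e;W')$ contains more than $R'$ points of $\mathcal Z\cap\Pi$.

\begin{proposition}
\textup{(H1)} and \textup{(H2)} hold at level $n+1$.
\end{proposition}

\begin{proof}
Locality and the symmetries are clear from the construction. For (H2), take $\mathcal E_{n+1}=(\mathcal Z\cap\Pi)\setminus\mathcal D'$. Its count in a square is bounded by applying the definition of $\mathcal D'$ at its latest point there. A point of $\mathcal S'\setminus\mathcal Z$ lies in $\mathcal S\setminus\mathcal D$, so (H2) follows.

It remains to bound the probability that the cell at the origin meets $\mathcal D'$. Assume that the noise is regular and that the defects in $[-10W',10W']^2$ can be covered by $2K$ squares of side $12W$. If they cannot, then $2K$ cells with disjoint domains of dependence contain defects. That has probability at most $(CW'^2\ell^{-3})^{2K}\le\ell^{-4K}$. Assume also that Lemma~\ref{l:er} holds for $Y'^+$, and its mirror form for $Y'^-$, for all parameters in this square. Together these assumptions fail with probability at most $\ell^{-3K}=\ell'^{-3}$.

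Under them, all points of $\mathcal Z\cap\Pi$ in $[-9W',9W']^2$ are active. They number at most $C\bar L^8R\le R'$. Call the points of $Y^+\setminus Y'^+$ \emph{missing}; they lie in $\mathcal Z$. We claim that
\begin{equation}\label{claim}
\text{each missing point $e\in[-W',W']^2$ has a defect in }B(e;\bar L^4/2).
\end{equation}

Group the defects into clusters by linking those at distance at most $3\bar L^4$. The parts of $\mathcal Z$ generated by different clusters are at least $\bar L^4$ apart, so we may treat one cluster. Start with $L=\bar L$, and choose as \emph{centers} the sites of one defect from each covering square that meets the cluster. Whenever two centers are within $3QL$, delete one and multiply $L$ by $4Q$. At the end, $L\le(4Q)^{2K}\bar L\le W\bar L$, the centers are more than $3QL$ apart, and every defect of the cluster is within $L$ of a center.

For a center $x$, cover the times of its defects by at most $2K$ disjoint intervals of total length $O(W)$. Choose each to begin at a defect and to end at an integer time more than $R$ after its last defect. We argue up to and including the first time at which a missing point is farther than $3L$ from every center. Missing points other than defects have an earlier missing point within distance $R$, so until then all are within $4L$ of a center.

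During one of the covering intervals, missing points spread by at most $CW^2$, by the proof of Lemma~\ref{l:speed}. From its end, Lemma~\ref{l:er} applies for time $L^2$, or until the next defect of $x$ if that comes sooner. Indeed, the region required there lies in $\mathcal Z$, where $Y'^+$ solves with a field at least $\mu_*-4\eps'$ by \eqref{tail}. So missing points spread by at most $L/W$ more, and they disappear after time $L^2$. None reappears near $x$ before the next defect. Altogether they stay within
\[
L+2K(CW^2+L/W)<2L
\]
of a center, so the first time considered above never occurs. Each also occurs at most $2L^2$ after a defect of its center. This proves \eqref{claim}.

Now let $e$ lie in the cell at the origin. If $e\in\mathcal Z$, then \eqref{barrier} holds at level $n+1$ by construction. If $e\notin\mathcal Z$, then $e$ is not a defect. By \eqref{claim} and its mirror form, $Y^+\subset Y'^+$ and $Y'^-\subset Y^-$ on $B(e;R)$. So \eqref{barrier} at level $n+1$ follows from \eqref{barrier} at level $n$ and \eqref{tail}.
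\end{proof}

\subsection{Fronts at the next scale}

Lemma~\ref{l:speed}, \eqref{dens} and \eqref{pos} are now available at level $n+1$. We write high$'$ and low$'$ for the corresponding notions.

\begin{proposition}
\textup{(H3)} holds at level $n+1$.
\end{proposition}

\begin{proof}
Let $\sigma$ be a step process of level $n+1$. Its field is within $2W'^{-10}$ of $\mu_*$. Let $\mathcal G$ be the event that, in $[-10\ell',10\ell']^2$, the noise is regular at both levels and $\mathcal D'$ is empty. Then $\P(\mathcal G^c)\le C/\ell'$. Put
\[
L=W'/10,\qquad b=L^{-\alpha}/W,\qquad T=R'^7/b,\qquad t_k=k(5R'+T).
\]
These satisfy \eqref{param}. We construct adapted positions $V_k,U_k$, with $V_0=0$, $U_0=L$ and $U_k-V_k\ge L$. On $\mathcal G$, at time $t_k\le4H'$, the set $\sigma$ will be high$'$ on $[-\ell'+W't_k,V_k]$ and low$'$ on $[U_k,\ell'-W't_k]$. We stop if $U_k-V_k>2L$. By Lemma~\ref{l:speed}, neither interval loses more than $2R'^4T$ at an end between $t_k$ and $t_{k+1}$.

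Translate so that $(V_k,t_k)=(0,0)$. Suppose that $[-\ell,\ell]\times[2W,5R'+T]$ contains no defect of level $n$. This event is independent of the past and fails with probability at most $1/\ell$. On it, $Y'^\pm=Y^\pm$ in $[-\ell/2,\ell/2]\times[R',5R'+T]$. So at time $4R'$, the set $\sigma$ is high on $[-\ell/2,-4R'^5]$ and low on $[U_k+4R'^5,\ell/2]$.

Apply Lemma~\ref{l:comp} around $(-4R'^5,4R')$ to a pushed process $\beta$ with set of slots $S$. Apply its mirror form around $(U_k+4R'^5,4R')$ to a mirror pushed process $\bar\beta$ with set of slots $\bar S$. In both, take $r=\ell/(8\kappa)$. With $J=[L/3,2L/3]$, put a slot in $S$ if, at its start,
\[
\sum_{j\in J}y_j[\sigma]\ge\frac12\sum_{j\in J}y_j[\Pi],
\]
and put it in $\bar S$ otherwise.

By (H3), $\beta$ stays low on $J$. So at the start of a slot of $S$, \eqref{dens} gives $\sum_Jy_j[\sigma\setminus\beta]\ge L$. The memory decays at rate one, and each site contributes at most $R$. Hence
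\[
u[\sigma\setminus\beta](i,t)\ge ce^{-T_0}L^{-\alpha}(1+|i|/L)^{-1-\alpha}e^{-(t-t_S)}.
\]
This exceeds the right side of \eqref{field}, so \eqref{easy} holds with $\delta_0=2W'^{-10}$. Likewise $\bar\beta$ stays high on $J$, and $\sum_Jy_j[\bar\beta\setminus\sigma]\ge L$ at the start of each slot of $\bar S$. This gives the mirror form of \eqref{easy}. The defect event and the two exceptional events have total conditional probability at most $W'^{-6}$.

Let $\Delta,\bar\Delta$ be given by Proposition~\ref{p:drift}. Outside these three events put
\[
\Xi=\max(\Delta-6R'^5,-2R'^4T),\qquad\bar\Xi=\max(\bar\Delta-6R'^5,-2R'^4T),
\]
and on them put $\Xi=\bar\Xi=-2R'^4T$. Outside them, $\sigma$ is high on $[-\ell/8,\Delta-5R'^5]$ at time $4R'+T$. It loses at most $WR'$ sites at each end during the remaining time $R'$, and is then high$'$ on what is left. So we may take
\[
V_{k+1}=V_k+\Xi,\qquad U_{k+1}=\max(U_k-\bar\Xi,\,V_{k+1}+L).
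\]

Every slot belongs to $S$ or to $\bar S$. Thus, conditionally on the past,
\[
\E(\Xi+\bar\Xi)\ge\frac{bT}{12W_0T_0}-CR'^5\ge2.
\]
The other hypotheses of Lemma~\ref{l:walk} hold with $\Lambda=R'^{15}L^\alpha\le L/R'$. The gap $U_k-V_k$ can exceed $2L$ only if some sum of consecutive variables $\Xi+\bar\Xi$ is below $-L$. Before time $4H'$, this has probability at most $4H'e^{-R'}$.

Otherwise, on $\mathcal G$ and throughout $[t_k,t_{k+1}]$, the set $\sigma$ is high$'$ up to $V_k-L$ and low$'$ from $V_k+3L$ on. By Lemma~\ref{l:speed} applied from time $0$ and by \eqref{dens}, $|V_k|\le CW'H'$. The three assertions of (H3) now follow from \eqref{pos} and Lemma~\ref{l:speed} at level $n+1$.
\end{proof}

\begin{proposition}
\textup{(H4)} and \textup{(H5)} hold at level $n+1$.
\end{proposition}

\begin{proof}
Let $\sigma$ be a step process of level $n+1$ with constant field $\mu\in I'$, and put $F'=X'_{\tau'}(\sigma)$. By the preceding proposition, $|F'|\le CH$ outside probability $H'^{-30}$. So negligible events of level $n$ contribute $o(1)$ to its first four moments. Outside such an event, $Y'^\pm=Y^\pm$ in $[-\ell,\ell]^2$, and hence $|F'-X_{\tau'}(\sigma)|\le4W'$.

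For $\mu=\mu_*+W'^{-10}$, compare $\sigma$ with the process pushed in all slots, with $b=W'^{-11}$, $L=\ell$ and $T=\tau'$. By \eqref{field}, condition \eqref{easy} holds with $\delta_0=0$. Lemma~\ref{l:comp} and Proposition~\ref{p:drift} give
\[
\E F'\ge\frac{b\tau'}{8W_0T_0}-CW'\ge W'^4.
\]
Together with the mirror form, this is (H4).

For (H5), use \eqref{sand} with field $\mu$ and $T=\tau'$, and put $F^\pm=X_{\tau'}(\beta^\pm)$. By Lemmas~\ref{l:value}(i) and~\ref{l:fluct}, the Doob martingale of $F^-$ has $\df\le\zeta_n+1/W$. Outside a negligible event,
\[
-CW'\le F'-F^-\le F^+-F^-+CW'.
\]
Since $F^+$ and $F^-$ have the same law, $\|F'-F^-\|_1\le CW'$. Burkholder's inequality gives $\|F'-F^-\|_4\le CW^3\sqrt{\tau'}$. So $\|F'-F^-\|_2\le W'\tau'^{1/3}$. By \eqref{lip}, replacing $F^-$ by $F'$ changes $\df$ by less than $1/W$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{t:co}]
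We have (H1)--(H5) at every level. The center of $I_{n+1}$ lies in $I_n$, and its radius is $W_{n+1}^{-10}$. The intervals therefore converge to a point $\mu_c$. Since $I_0$ has center $-N/2$ and radius $N^{3/5}$, we have $|\mu_c+N/2|\le2N^{3/5}$.

A cell meets the set $\mathcal Z_n\supset\mathcal D_n$ with probability at most $C\bar L_n^8\ell_n^{-3}$. By Borel--Cantelli, each point of $\Pi$ belongs to only finitely many $\mathcal Z_n$. So $Y_n^\pm$ converges pointwise to a set $Y_\infty^\pm$. By Cauchy--Schwarz, a cell contains on average at most $\sum_n\ell_n^{-1}\le e^{-N^{2/3}}$ points of $\bigcup_n\mathcal Z_n$. Since $Y_0^+=\Pi$ and $Y_0^-=\emptyset$, this bounds the mean rates of $\Pi\setminus Y^+_\infty$ and of $Y^-_\infty$.

Pass to the limit in \eqref{barrier} by dominated convergence:
\[
e\in Y^+_\infty\Rightarrow z(e)\le\mu_c+u[Y^+_\infty](e),\qquad e\notin Y^-_\infty\Rightarrow z(e)\ge\mu_c+u[Y^-_\infty](e).
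\]
Equality almost surely never occurs, because the inputs are predictable and the marks have no atoms. Lemma~\ref{l:std} gives $Y^+_\infty\subset Z^+$ and $Z^-\subset Y^-_\infty$.
\end{proof}

\section{Proof of uniqueness: Theorem~\ref{t:un}}\label{s:un}

Let $\mu>\mu_c$. We use the rounds of Section~\ref{ss:er} at level $n$ with $L=\bar L_n$. There is $n_0$ such that, for $n\ge n_0$, the pushed process satisfies $\xi_\beta+CNr^{-\alpha}\le\mu$. By \eqref{tail}, condition (c) then holds with $\delta=0$ for every solution with field $\mu$.

Let $\sigma$ be the solution on $\Z\times(0,\infty)$ whose past consists of all points of $\Pi$ in the rectangle
\[
\mathcal R=[-3\bar L_{n_0},3\bar L_{n_0}]\times[-R_{n_0},0].
\]
Put $t_{n_0}=0$ and $t_{n+1}=t_n+\bar L_{n+1}^2$. Note that $W_nt_{n+1}\ll\ell_n$. Outside probability $C/\ell_n$, the noise is regular and has no defect of level $n$ in $[-10\ell_n,10\ell_n]^2$.

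Suppose that $\sigma$ is high at level $n$ on $[-3\bar L_n,3\bar L_n]$ at time $t_n$. Run the rounds at both ends. By \eqref{adv}, outside a further probability $2e^{-W_n}$, it stays high on $[-2\bar L_n,2\bar L_n]$ until $t_{n+1}$. It is also high on $[-3\bar L_{n+1},3\bar L_{n+1}]$ during the last $R_{n+1}$ units of time. As there are no defects, it is then high there at level $n+1$. After increasing $n_0$, all this holds for every $n\ge n_0$ on an event $E$ with $\P(E)\ge1/2$.

For $t\in[t_n+W_n,t_{n+1}-1]$, apply Lemma~\ref{l:disc} at level $n$ to $D=Z^+\setminus\sigma$. Take the origin $(0,t-W)$ and
\[
T=W+1,\qquad s=W^4,\qquad r=\bar L/\kappa,\qquad\delta_i=CNr^{-\alpha}.
\]
The probability that $E$ occurs and $D$ meets $\{0\}\times(t,t+1]$ is at most $W_n^{-100}$. The times not covered have density zero. So on $E$ the empirical rate of $\sigma$ at site $0$ converges in probability to $\rho^+$.

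Consequently there is a deterministic, finitely supported initial state $y$ from which the upper limit of this empirical rate is at least $\rho^+$ with positive probability. Since $f(\mu)>0$, the process with empty past reaches a state above $y$ with positive probability. That process is contained in $Z^-$, whose empirical rate converges almost surely to $\rho^-$. Hence $\rho^-=\rho^+$.

For $\mu<\mu_c$, give $\sigma$ the past $\Pi\setminus\mathcal R$. The mirror argument shows that the lower limit of its empirical rate is at most $\rho^-$ with positive probability. The event $\Pi\cap\mathcal R=\emptyset$ has positive probability and is independent of $\sigma$. On it, $Z^+\subset\sigma$. Again $\rho^-=\rho^+$.

In both cases $Z^-\subset Z^+$ have the same mean rate, so they coincide. \qed

\appendix
\section{The first scale}\label{a:base}

At level $0$ take
\[
Y^+=\Pi,\qquad Y^-=\emptyset,\qquad I=[-N/2-N^{3/5},-N/2+N^{3/5}],
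\]
and let $\mathcal D$ be the set where \eqref{barrier} fails. A defect requires $|z|>N/5$ or $u^R[\Pi]<3N/4$. In a given cell this has probability at most $e^{-cN}$, whereas $\ell=e^{O(N^{2/3})}$. So (H1) holds, and (H2) holds because $\mathcal S=\emptyset$.

Put $C_0=2/a_1+1/a_2+2$, and fix $\vartheta>0$ small in terms of $\alpha$. Let $\mathcal G$ be the event that, in $[-10\ell,10\ell]^2$, the noise is regular, there is no defect, and
\[
|z|\le\vartheta N/4,\qquad|y_j[\Pi]-N|\le\vartheta N/4.
\]
Then $\P(\mathcal G^c)\le e^{-3c_0N}$ for some $c_0>0$. On $\mathcal G$, every site has a point in every unit time interval.

Let $\sigma$ be a step process, and work on $\mathcal G$ up to time $4H$. Write $y_j=y_j[\sigma]$, and let $d_j$ be the contribution to $y_j[\Pi\setminus\sigma]$ of the points after time $-4W$. Sums involving $y_j$ or $d_j$ are restricted to $|j|\le\ell/2$, where $|y_j+d_j-N|\le\vartheta N$. By Lemma~\ref{l:speed}, $\sigma$ accepts every point in $[-\ell/2,-\ell/4]$ and none in $[\ell/4,\ell/2]$. A point $e=(i,t)$ with $|i|\le\ell/4$ is accepted if and only if
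\begin{equation}\label{rule}
\nu(e)+\sum_{j>i}a_{i-j}y_j-\sum_{j<i}a_{i-j}d_j\ge0,
\end{equation}
where $\nu(e)$ differs by at most $1$ from $\xi(e)+\sum_{j<i}a_{i-j}y_j[\Pi](t)-z(e)$. In particular $|\nu|\le\vartheta N$.

\begin{lemma}\label{l:front}
On $\mathcal G$ there is an adapted integer-valued path $x_t$, with $x_0=0$, whose jumps are $\pm1$ and at least one time unit apart. In $[-\ell/2,\ell/2]$, all points with $i<x_t$ are accepted and all points with $i>x_t+1$ are rejected.

While $\nu\ge5$ at all points within distance $2$ of $x_t$, the path does not jump left, and it jumps right at least once in every period $4\log N$. The mirror statement holds for $\nu\le-5$.
\end{lemma}

\begin{proof}
Call the state \emph{sharp at $x$} if $\sum_{j\le x}d_j+\sum_{j>x}y_j\le C_0\vartheta N$. The initial state is sharp at $0$. From a state sharp at $x$, wait until a point with $i<x$ is rejected or a point with $i>x+1$ is accepted. After time $t$, while waiting, both $d_{x+1}$ and $y_x$ are at least $Ne^{-t}/2$. Hence
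\begin{equation}\label{outer}
\Omega:=\sum_{j<x}d_j+\sum_{j>x+1}y_j\le C_0\vartheta Ne^{-t}\le\frac{a_1}2\min(d_{x+1},y_x).
\end{equation}

Suppose that the wait ends with an acceptance at $i>x+1$. By \eqref{rule}, $\sum_{j<i}a_{i-j}d_j\le\vartheta N+\Omega$. This excludes $i>x+2$, for which $d_{i-1}\ge N/2$. So $i=x+2$, and \eqref{outer} gives
\[
\tfrac12a_1d_{x+1}+a_2d_x\le\vartheta N.
\]
It follows that $\Omega\le\vartheta N$ and that the new state is sharp at $x+1$. Also $e^{-t}\le4\vartheta/a_1$, so $t\ge1$. We let the path jump to $x+1$. The other case is symmetric.

Now suppose $\nu\ge5$. A left jump would require $a_1y_x<\Omega$, contrary to \eqref{outer}. If there is no jump for time $\log N$, then $\Omega\le1$, and from then on site $x$ accepts every point. After another $\log N$ we have $d_x\le2$, and site $x+1$ accepts every point. After another $\log N$ we have $d_{x+1}\le2$, and the next point at $x+2$ is accepted.
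\end{proof}

The lemma and \eqref{pos} give $|X_t-x_t|\le2W$, and (H3) follows.

\medskip\noindent\emph{Proof of \textup{(H4)}.}
Take a constant field $\mu\in I$, and consider a slot that starts with the path at $x$. For a point $e=(i,t)$ of the slot, let $w(e)$ be the part of $\sum_{j<i}a_{i-j}y_j[\Pi](t)$ due to points of the slot. Let $E^\pm$ be the event that
\[
\pm(\mu+w(e)-z(e))\ge8
\]
at all points of the slot that lie within $T_0+3$ of $x$ and after its first $2\log N$ units of time. On $\mathcal G\cap E^\pm$, Lemma~\ref{l:front} moves the path by at least $\log^3N$ in direction $\pm$ during the slot.

By Bernstein's inequality on a time grid of mesh $1/N$, outside conditional probability $e^{-N^c}$, all these points have $|z|\le N^{0.55}$ and $w$ within $N^{0.55}$ of its mean $N/2+O(1)$. For $\mu=\mu^\pm$, the event $E^\pm$ therefore has conditional probability at least $1-e^{-N^c}$. Since the path moves by at most $T_0+1$ in a slot,
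\[
\pm g_{\mu^\pm}(\tau)\ge\tau/T_0-3W\ge W^4.
\]

\medskip\noindent\emph{Proof of \textup{(H5)}.}
Let $\mu\in I$. During the slot, multiply the rate of $\Pi$ by $1\pm N^{-1/4}$ at the sites within $2T_0$ of $x$. This shifts the mean of $w$ by at least $cN^{3/4}$ in direction $\pm$, so $E^\pm$ has probability at least $1/2$ under the modified law. The density of that law has second moment at most $e^{CT_0^2\sqrt N}$. By Cauchy--Schwarz, under the original law and given the past,
\begin{equation}\label{both}
\P(E^\pm)\ge\tfrac14e^{-CT_0^2\sqrt N}\ge2/W_0.
\end{equation}

Put $\Phi_t=\E[x_\tau\one_{\mathcal G}\mid\F_t]$. Call a history up to time $t$ \emph{good} if $\P(\mathcal G^c\mid\F_t)\le e^{-c_0N}$. We claim that two good histories $A,B$ with $\log^3N\le x^A_t-x^B_t\le3T_0$ satisfy $\Phi^A_t\ge\Phi^B_t+2$.

To see this, translate $B$ to the right by $m=\lfloor\log^2N\rfloor$, and continue both histories with the same noise. Both satisfy their version of $\mathcal G$ outside probability $2e^{-c_0N}$. Consider the first point after time $t$ in $[-\ell/3,\ell/3]$ that is accepted by $B$ and rejected by $A$. Its site must satisfy $x^A\le i\le x^B+1$, so it does not occur during the first $m$ units of time. During that period, two sites $j,j+1$ midway between the paths accept all points in $A$ and none in $B$. Thus, at time $t+t_1$ with $t_1\ge m$, before that first point and for $|i|\le\ell/4$,
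\[
u^A_i-u^B_i\ge\frac N2(a_{i-j}+a_{i-j-1})e^{m-t_1}-3Ne^{-t_1}-CN\ell^{-\alpha}.
\]
For $t_1\le N$, the relevant sites are within $2N$ of $j$, and the first term exceeds the second. For $t_1>N$, the second term is at most $3Ne^{-N}$. So the first point occurs before time $\tau$ with probability at most
\[
CN^2\tau^2(\ell^{-\alpha}+e^{-N})\le\tau^{-2}.
\]
If it does not occur, the translated path of $B$ ends at most $5$ sites to the right of that of $A$. Hence $\Phi^A_t\ge\Phi^B_t+m-6$, proving the claim.

At the start of a slot, $\P(\mathcal G^c\mid\F_{kT_0})\le e^{-2c_0N}$ outside probability $e^{-c_0N}$. In that case, the history at the end of the slot is good outside conditional probability $e^{-c_0N}$. By \eqref{both} and the claim, there are two events of conditional probability at least $1/W_0$ on which the values of $\Phi_{(k+1)T_0}$ are separated by at least $2$. So $A_k\ge1/W_0$, and $\df(\Phi)\le e^{-c_0N}$. Finally, $\|X_\tau-x_\tau\one_{\mathcal G}\|_2\le3W$, and \eqref{lip} gives (H5). \qed

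\section{Technical lemmas}\label{a:tech}

\begin{lemma}\label{l:std}
Put $\Psi(\sigma)=\{e\in\Pi:z(e)\le\mu+u[\sigma](e)\}$. Almost surely $\Psi$ has fixed points $Z^-,Z^+$ such that $\Psi(\sigma)\subset\sigma$ implies $Z^-\subset\sigma$, and $\sigma\subset\Psi(\sigma)$ implies $\sigma\subset Z^+$. They have the properties stated in Section~\ref{s:main}.
\end{lemma}

\begin{proof}
The map $\Psi$ is monotone in $\sigma$ and $\mu$. Put $Z^-=\lim_k\Psi^k(\emptyset)$ and $Z^+=\lim_k\Psi^k(\Pi)$. The inputs converge and their limits are predictable, so almost surely no mark lies exactly at a threshold. Both limits are therefore fixed points, and the inclusions follow by iteration. As factors of the noise, $Z^\pm$ are stationary and ergodic in time.

Any stationary process with intensities \eqref{model} can be realized as a fixed point, by adding independent rejected points and marks (the Poisson embedding of \cite{BM}). It then lies between $Z^-$ and $Z^+$, which gives the uniqueness criterion.

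With a prescribed past, the same iteration gives a least and a greatest continuation. They agree by Gronwall's lemma, since $f$ is Lipschitz. The solution started from the empty past at time $-t$ increases, as $t\to\infty$, to a fixed point contained in $Z^-$, hence to $Z^-$. So for the process started at time $0$, the mean number of disagreements with $Z^-$ in a late cell tends to zero. The ergodic theorem gives \eqref{lln}. The saturated past is treated in the same way.
\end{proof}

\begin{lemma}\label{l:walk}
Let $(\Xi_k)$ be adapted, with $\Xi_k\ge-\Lambda$, conditional means at least $2$, and conditional second moments at most $\Lambda$. Then for $x>0$,
\[
\P\big(\Xi_1+\dots+\Xi_k<k-\Lambda x\text{ for some }k\big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Since $e^{-v}\le1-v+v^2$ for $v\ge-1$, the process $\exp(\sum_{j\le k}(1-\Xi_j)/\Lambda)$ is a supermartingale. Apply the maximal inequality.
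\end{proof}

The last lemma says that disagreements confined to the sparse set $\mathcal S\setminus\mathcal D$ die out and do not travel far. It uses only (H2) at level $n$.

\begin{lemma}\label{l:disc}
Let $W\le T\le4H$, $W^4\le s\le\min(r,2H^2)$ and $\kappa r\le\ell$. Put
\[
\mathcal W=[-\kappa r,\kappa r]\times(0,T],\qquad\mathcal T=[-s,s]\times(W,T],\qquad p(i)=(1+|i|/s)^{-1-\alpha}.
\]
Let $D\subset\Pi$ be adapted, with intensity $\lambda^D$, and let $\delta_i\ge0$ be deterministic. Consider the event that $D$ meets $\mathcal T$ and that, until it first does so,
\begin{itemize}
\item $y_j[\Pi]\le R$ for $|j|\le2\kappa r$;
\item every point of $D$ in $\mathcal W\setminus\mathcal T$ belongs to $\mathcal S\setminus\mathcal D$;
\item $\lambda^D(i,t)\le R_0\big(\delta_i+Re^{-t}+\sum_{|j-i|\le r}a_{i-j}y_j[D](t)\big)$ in $\mathcal W$.
\end{itemize}
Given $\F_0$, this event has probability at most $sT\sum_ip(i)\delta_i+H^{-30}$.
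\end{lemma}

Here $R_0=W_0^\eta\ge2N\operatorname{Lip}(f)$, which covers all the applications above.

\begin{proof}
\emph{Step 1: a genealogy.} Stop when a condition fails or when $D$ meets $\mathcal T$. Discard a point that violates the second condition, and keep the point in $\mathcal T$. Using independent randomness, attribute each point of $D\cap\mathcal W$ to a term of the intensity bound, with probability proportional to that term. This gives a forest. A point $(j,t_1)$ has children at $(i,t)$, $t>t_1$, with intensity at most $R_0a_{i-j}e^{-(t-t_1)}\one_{|i-j|\le r}$. The influence of points outside $\mathcal W$ is assigned to the roots, which have intensity at most
\begin{equation}\label{roots}
R_0\big(\delta_i+2Re^{-t}+R\one_{|i|>(\kappa-1)r}\big).
\end{equation}
Label each point outside $\mathcal T$, at its birth, by the least $k$ for which it lies in $\mathcal E_k$.

\emph{Step 2: the number of descendants.} Let $\mathcal P_k(e)$ consist of $e$ and its descendants through points with labels at most $k$. We show by induction that $\E|\mathcal P_k(e)|\le R_k^2$, conditionally on the history at the birth of $e$. This is trivial for $k=0$.

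A \emph{$k$-child} of $e$ is a point of label $k$ whose parent is in $\mathcal P_{k-1}(e)$. Call it \emph{long} if its distance from $e$ exceeds $W_k/(2R_k+2)$. The kernel $a_je^{-t}$ has a finite moment of order $\alpha/2$, and $|\cdot|^{\alpha/2}$ is subadditive. Summing over edges, and applying the induction hypothesis on both sides of each edge,
\[
\E\sum_{e_1\in\mathcal P_{k-1}(e)}|e_1-e|^{\alpha/2}\le CR_0R_{k-1}^4.
\]
So the mean number of long $k$-children is at most
\[
CR_0^2R_{k-1}^4(R_k/W_k)^{\alpha/2}\le\frac1{2(R_k+1)}.
\]

A chain of $R_k+1$ successive $k$-children that are not long would lie in a square of side $W_k$, contradicting (H2). So all points reached from $e$ by such chains lie within $W_k/2$ of $e$, and there are at most $R_k$ of them. Together with $e$, they have at most $1/2$ long $k$-children on average. Summing the geometric series,
\[
\E|\mathcal P_k(e)|\le2(R_k+1)R_{k-1}^2\le R_k^2.
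\]
Including the possible point in $\mathcal T$, each point has on average at most $\chi=R^2+1$ descendants, counting itself.

\emph{Step 3: weights.} Define $\lambda$ by $e^{\lambda r}=s^{\alpha/2}$, and put
\[
\omega(i,t)=p(i)\,e^{-\lambda|i|}\,e^{-(W-t)_+/\sqrt W}.
\]
We have
\[
\sum_ia_{i-j}\Big(\frac{p(i)}{p(j)}-1\Big)_+\le Cs^{-\alpha},\qquad\sum_{|j|\le r}a_j(e^{\lambda|j|}-1)\le Cs^{\alpha/2}r^{-\alpha}.
\]
For the first bound, the bracket is at most $C|i-j|/s$ when $|i-j|\le s$. It is at most $C$ when $|i|\ge|j|/2$ or $|j|\le s$. In the remaining case, use $a_{i-j}\le C|j|^{-1-\alpha}$ and $\sum_ip(i)\le Cs$. The second bound follows from convexity.

Consequently, the mean of $\sum(\omega(e_1)-\omega(e))_+$ over the children $e_1$ of $e$ is at most
\[
CR_0(s^{-\alpha/2}+W^{-1/2})\,\omega(e)\le\frac{\omega(e)}{2\chi}.
\]
Let $\Sigma$ and $\Sigma_0$ be the expected total weights of the forest and of its roots. Both are finite. The weight of a point is at most that of its root plus the positive increments along its line of descent. By Step 2,
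\[
\Sigma\le\chi\Big(\Sigma_0+\frac\Sigma{2\chi}\Big),\qquad\text{so}\qquad\Sigma\le2\chi\Sigma_0.
\]
By \eqref{roots},
\[
\Sigma_0\le R_0T\sum_ip(i)\delta_i+CR_0Rs\big(e^{-\sqrt W}+Ts^{-\alpha(\kappa-1)/2}\big).
\]
Since $\omega\ge s^{-\alpha/2}/4$ on $\mathcal T$, the probability in question is at most $8\chi s^{\alpha/2}\Sigma_0$. The choice of $\kappa$ gives the stated bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Be} N. Belmabrouk. Long-time asymptotics for multivariate Hawkes processes with long-range interactions. arXiv:2603.05853, 2026.
\bibitem{BDV} D. A. Bignamini, F. C. De Vecchi and C. Villanueva Mariz. Integration by parts and DLR equations for SPDEs on the whole line. arXiv:2611.14199, 2026.
\bibitem{BG} M. Bramson and L. Gray. A useful renormalization argument. In \emph{Random Walks, Brownian Motion, and Interacting Particle Systems}, Birkh\"auser, 1991.
\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.
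\bibitem{CDLO} J. Chevallier, A. Duarte, E. L\"ocherbach and G. Ost. Mean field limits for nonlinear spatially extended Hawkes processes with exponential memory kernels. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{DFH} S. Delattre, N. Fournier and M. Hoffmann. Hawkes processes on large networks. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{Dy} F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. \emph{Comm. Math. Phys.} 12, 1969.
\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. \emph{J. Stat. Phys.} 172, 2018.
\bibitem{FS} J. Fr\"ohlich and T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. \emph{Comm. Math. Phys.} 84, 1982.
\bibitem{Ga} P. G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103, 2001.
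\bibitem{Ha} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{HL} P. Hodara and E. L\"ocherbach. Hawkes processes with variable length memory and an infinite number of components. \emph{Adv. Appl. Probab.} 49, 2017.
\bibitem{LaP} A. Lazarides and A. Pizzi. Apparent bistability from weak long-range interactions. arXiv:2506.10068, 2025.
\bibitem{LR} J. L. Lebowitz and H. Rost. The Einstein relation for the displacement of a test particle in a random environment. \emph{Stochastic Process. Appl.} 54, 1994.
\bibitem{LP} E. Lu\c con and C. Poquet. Neural field equations and Hawkes processes: long-term stability of traveling wave profiles in the neutral case. arXiv:2507.19236, 2025.
\bibitem{Ru} D. Ruelle. Statistical mechanics of a one-dimensional lattice gas. \emph{Comm. Math. Phys.} 9, 1968.
\end{thebibliography}
\end{document}
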